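# Chains with independent proposal distribution that reach stationarity faster than rejection sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal self regenerative (OSR) chain of Gåsemyr (2002) becomes exactly stationary after a random number of proposals with tail $(1-1/w^*)^n$, where $w^*$ is the largest importance weight. We determine how far this tail can be reduced. We assume that the weight $w$ is positive and non-constant and that a bound for it is available, and we consider algorithms that see the proposals only through their weights. If $w$ is known exactly, we give a chain whose tail decreases faster than any geometric sequence. Apart from an initial period and a factor 24 in the number of proposals, it is optimal for every such target. If $w$ is known only up to proportionality, the best geometric rate for a given target is $\sup_{k\ge1}\min_s E_p|1-sw|^k$, and a suitably tuned chain attains it. This rate is strictly below $1-1/w^*$ unless the set $\{w=w^*\}$ has target probability at least $1/2$. Our chains accept or discard each proposal on arrival, and have the asymptotic variance of the OSR chain or of the importance Markov chain, as preferred. The gain concerns the tail of the waiting time, not its mean.

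**Key words:** Convergence rate, exact sampling, importance sampling, independent chain, rejection sampling, self regenerative chain.

## 1 Introduction

Let $\pi\neq p$ be probability densities on a subset $\mathcal X$ of a Euclidean space, and let $Y^1,Y^2,\dots$ be independent proposals from $p$. We assume throughout that the weight $w=\pi/p$ is positive and has a finite essential supremum $w^*$. Repeating each $Y^n$ a random number $W^n\ge0$ of times gives a sequence $\{X^t\}$. In the terminology of Gåsemyr (2002), this is the chain derived from the random integer weight (RIW) sequence $\{(Y^n,W^n)\}$. It estimates $\mu=E_\pi h(X)$ by

$$\hat\mu_N=\sum_{n=1}^N W^nh(Y^n)\Big/\sum_{n=1}^N W^n. \tag{1}$$

Such a chain is judged by the asymptotic variance of (1) and by the time it needs to reach $\pi$. Both are measured in numbers of proposals, since evaluating $w$ is normally the expensive step.

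**Example 1.** In the OSR$(\kappa)$ chain, a proposal $y$ is accepted with probability $\min(1,\kappa w(y))$ and is then held for a geometric time with mean $\max(1,\kappa w(y))$. The main result of Gåsemyr (2002, theorems 2–5) is that this improves on the chain of Sahu and Zhigljavsky (2003) by both criteria. In particular, an exactly $\pi$-distributed state is identified after $\nu$ proposals, where

$$P(\nu>n)=(1-1/w^*)^n. \tag{2}$$

The variance has since been lowered by the importance Markov chain of Andral et al. (2024), in which $W^n$ is an unbiased rounding of $\kappa w(Y^n)$ to a neighbouring integer.

**Example 2.** The Metropolis–Hastings independent chain has total variation rate $1-1/w^*$ (Liu (1996), Wang (2022)). Its standard multiple-try versions are no faster per proposal (Yang and Liu (2023), Bertholom, Douc and Roueff (2026)). Shin, Pang and Jun (2026) show that $(1-1/b)^n$ is the minimax total variation error for selecting one of $n$ proposals when $w\le b$; see also Kurennoy, Yarullin and Reid (2026).

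The rate of rejection sampling is thus the benchmark for all these methods. However, the minimax theorem concerns the least favourable target. We ask what can be achieved for a given target, and show that (2) can usually be improved at no cost in asymptotic variance.

Section 2 contains a general construction. In section 3 we assume that $w$ is known exactly, and replace (2) by an explicit supergeometric tail that is optimal up to a constant factor in $n$. In section 4 we allow an unknown normalizing constant, as Gåsemyr does, and find the optimal geometric rate. Section 5 discusses limitations.

Several ingredients have precedents. Ending a rejection procedure with a draw that cannot fail is the idea of the acceptance-complement method of Kronmal and Peterson (1981). The normalization in lemma 1 adapts a device from ensemble rejection sampling (Deligiannidis, Doucet and Rubenthaler (2020)). The lower bound in theorem 4 is a quantitative use of the link between geometric tails and analytic continuation found by Nacu and Peres (2005). For a rule with complete knowledge of $p$ and $\pi$, the possibility of exact selection among $n$ proposals is settled by Border (1991). Our rules do not have this knowledge.

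We finally specify the algorithms to be compared. As in rejection sampling, the computable quantity is $v=\theta w$, scaled so that $v\le1$. Thus

$$\theta=E_pv\le1/w^*<1,$$

and knowing $w$ exactly means knowing $\theta$. A *problem* is any pair $(p,v)$ with $0<v\le 1$, its target being $\pi\propto vp$. We write $v_n=v(Y^n)$.

**Definition 1** *Let $U$ be a source of randomness independent of the proposals, and let $\mathcal F_n=\sigma(U,v_1,\dots,v_n)$. A selection rule consists of a stopping time $\nu$ and an $\mathcal F_\nu$-measurable index $I\le\nu$. It is on-line if $\{I=n\}\in\mathcal F_n$ for all $n$. It is exact for a problem if $\nu<\infty$ almost surely and $Y^I\sim\pi$. Its rate is $\limsup_n P(\nu>n)^{1/n}$. We denote by $\mathcal R$ the rules that are exact for all problems, and by $\mathcal R_\theta$ those that are exact for all problems with $E_pv=\theta$.*

The time in (2) comes from a rule in $\mathcal R$, applied to $v=w/w^*$. Every law $L$ on $(0,1]$ is the law of $v_1$ in some problem, and exactness for that problem implies

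$$P(v_I\in dx)=xL(dx)\Big/\int uL(du). \tag{3}$$

This is the only property of exact rules used in our lower bounds.

## 2 Chains started by exact rounds

### 2.1 Definition and basic properties

**Definition 2** *A round of length $m$ inspects $m$ fresh proposals and accepts at most one. Each decision is taken on arrival, using fresh randomness and the weights seen so far in the round. The round is exact, with failure probability $f$, if for every measurable $B$ it accepts a point of $B$ with probability $(1-f)\pi(B)$.*

A step of rejection sampling is an exact round of length 1. Given a sequence of rounds, we perform them until one succeeds. Let $I$ be the accepted index, and let $\nu$ be the last index of the successful round.

To obtain a chain, choose $\kappa>0$ and distributions $R(y,\cdot)$ on $\{0,1,\dots\}$ with mean $\kappa w(y)$. As in the OSR chain, this only requires $w$ up to proportionality. Put $W^n=0$ for $n\le\nu$, $n\ne I$. Draw $W^I$ according to

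$$P(W^I=j\mid Y^I=y)=R(y,[j,\infty))/(\kappa w(y)),\qquad j\ge1. \tag{4}$$

For $n>\nu$, draw $W^n$ from $R(Y^n,\cdot)$ independently of the past. Every $W^n$ is then fixed when $Y^n$ arrives.

**Theorem 1** *Suppose the rounds are exact, with lengths $m_j$ and failure probabilities $f_j$ satisfying $\prod_j f_j=0$.*

- *(i) The rule $(\nu,I)$ is on-line and exact, and $P(\nu>m_1+\dots+m_j)=f_1\cdots f_j$.*
- *(ii) The derived chain is stationary and independent of $\nu$, and $X^t\sim\pi$ for all $t\ge1$.*
- *(iii) If $E_\pi|h|<\infty$ and*
$$\sigma^2=\kappa^{-2}\int(h(y)-\mu)^2\sum_jj^2R(y,\{j\})\,p(y)dy<\infty, \tag{5}$$
*then $\sqrt N(\hat\mu_N-\mu)$ is asymptotically normal with mean 0 and variance $\sigma^2$.*

Proof: The rounds are independent, so

$$P(\nu=m_1+\dots+m_j,\ Y^I\in B)=f_1\cdots f_{j-1}(1-f_j)\pi(B).$$

This gives (i), and shows that $Y^I$ is independent of $\nu$. The pairs $(Y^{\nu+i},W^{\nu+i})$, $i\ge1$, are IID and independent of what precedes them. Hence the whole derived chain is independent of $\nu$.

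Attach to each state the number $j$ of its remaining repetitions, the present one included. This gives a Markov chain which moves from $(y,j)$ to $(y,j-1)$ when $j>1$. From $(y,1)$ it moves to a draw from $p(y')R(y',\{j'\})/a$, $j'\ge1$, where $a=\int R(y,[1,\infty))p(y)dy$. The density $\chi(y,j)=p(y)R(y,[j,\infty))/\kappa$ is invariant, because

$$\chi(y,j+1)+(a/\kappa)\,p(y)R(y,\{j\})/a=\chi(y,j).$$

Its first marginal is $\pi$, and by (4) it is the initial density. This proves (ii).

For $n>\nu$, the variables $W^n(h(Y^n)-\mu)$ are IID with mean 0 and variance $\kappa^2\sigma^2$, and $EW^n=\kappa$. The finitely many earlier terms do not affect the limit. Hence (iii) follows from the central limit theorem and the law of large numbers. •

With the OSR weights, (5) is the variance $\sigma_\kappa^2$ in theorem 3 of Gåsemyr (2002). With the weights of Andral et al. (2024), it is

$$\int(h-\mu)^2w\,\pi\,dy+\kappa^{-2}\int(h-\mu)^2\langle\kappa w\rangle(1-\langle\kappa w\rangle)\,p\,dy,$$

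where $\langle\cdot\rangle$ denotes the fractional part. By their lemma 1, this is the minimum of (5) over $R$. It remains to make $\nu$ small.

An exact round of length $m$ also defines an ordinary Markov chain, which moves to the accepted point and stays put on failure. Its kernel is $(1-f)\pi+f\delta_x$, so its total variation rate per proposal is $f^{1/m}$. The rounds below can therefore be compared directly with example 2 as well.

### 2.2 The compensated finishing stage

After a long run of rejections, we would like to accept almost any proposal. This creates a bias, which we cancel in advance by adjusting the very first acceptance probability. The bias depends on the unknown law of the weights, but unbiased estimates of two numbers are enough to remove it.

Fix $\varepsilon\in(0,1)$, positive integers $n_1,n_2$ and a Borel set $D\subseteq(0,1]^{n_1}$. Put $g(y)=\mathbf 1\{v(y)>\varepsilon\}$ and $G=E_pg$. Let $A,C$ be random variables, obtained beforehand, such that

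$$0\le A\le\varepsilon/2,\qquad 0\le C\le1/2. \tag{6}$$

The *finishing stage* uses $1+n_1+n_2$ fresh proposals. It makes no further acceptances after the first.

- (a) The first proposal $y$ is accepted with probability $(1/2+C)v(y)-Ag(y)$.
- (b) Each of the next $n_1$ proposals $y$ is accepted with probability $v(y)$.
- (c) If the vector of weights in (b) lies in $D$, the first of the last $n_2$ proposals with $g=1$ is accepted.

By (6), the probability in (a) lies in $[0,1]$. Define

$$H=\prod_{j=1}^{n_1}(1-v_j),\qquad d=E[H;D],\qquad \Phi=(1-\theta/2)\,d\sum_{l=0}^{n_2-1}(1-G)^l,$$

where $D$ also denotes the event $(v_1,\dots,v_{n_1})\in D$.

**Theorem 2** *If $EA=\Phi$ and $\theta EC=G\Phi$, the finishing stage accepts a point of $B$ with probability $(1-f)\pi(B)$, where*

$$f=(1-\theta/2)\big(E[H;D^c]+d(1-G)^{n_2}\big). \tag{7}$$

Proof: We compute the sub-probability law of the accepted point, as a density with respect to $p$. Step (a) contributes $(1/2+EC)v-\Phi g$, whose total mass is

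$$\theta/2+\theta EC-G\Phi=\theta/2.$$

Step (b) is therefore reached with probability $1-\theta/2$, and it contributes a constant multiple of $v$. Step (c) is carried out with probability $(1-\theta/2)d$, and it contributes $\Phi g$.

The two terms containing $g$ cancel, so the total density is proportional to $v$. Nothing is accepted precisely when (a) and (b) fail and either $D$ does not occur or all the last $n_2$ proposals have $g=0$. This gives (7). •

Both applications use the following estimates. In a pilot sample of $n_2$ proposals, let $T$ be the first index with $g=1$, with $T=n_2$ if there is none. Let $J$ be the indicator that there is such an index. Then

$$ET=\sum_{l=0}^{n_2-1}(1-G)^l,\qquad EJ=G\,ET. \tag{8}$$

## 3 Speed of convergence when $w$ is known exactly

Put

$$\lambda=1-\theta,\qquad \ell=\lceil\theta^{-1}\log(2/\theta)\rceil,\qquad F(t)=P(w(Y^1)\le t).$$

Rejection sampling has tail $\lambda^n$, which is (2) when the bound on $w$ is sharp. The best possible tail turns out to be governed by the distribution of the small weights.

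**Theorem 3** *For each $\theta\in(0,1)$ there is an on-line rule $(\nu,I)\in\mathcal R_\theta$, composed of exact rounds and depending only on $\theta$, with the following property. For every problem with $E_pv=\theta$, every rule $(\nu',I')\in\mathcal R_\theta$ and every integer $n\ge\ell$,*

$$P(\nu>24n)\ \le\ \theta F(\lambda^n)^n\ \le\ P(\nu'>n). \tag{9}$$

*The competing rule need not be on-line, and may be tuned to the problem.*

Proof: For $n\ge\ell$ we construct a round of length $6n$. Take

$$n_1=4n-1,\qquad n_2=n,\qquad \varepsilon=\theta\lambda^n,\qquad D=(0,1]^{n_1}.$$

Then $d=\lambda^{4n-1}$ and $1-G=F(\lambda^n)$. The number $\beta=(1-\theta/2)d$ is known. Use $n$ pilot proposals to obtain $T$ and $J$, and run the finishing stage with

$$A=\beta T,\qquad C=\beta J/\theta.$$

By (8), $EA=\Phi$ and $\theta EC=G\Phi$.

To verify (6), note that $n\ge\ell$ and $\log x\le x-1$ give

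$$\log(2n/\theta)=\log(2/\theta^2)+\log(n\theta)\le2\log(2/\theta)+n\theta-1\le\theta(3n-1).$$

Hence $\lambda^{3n-1}\le\theta/(2n)$, so that $\beta\le\varepsilon/(2n)$. This implies (6). By theorem 2 the round is exact, with failure probability

$$\beta F(\lambda^n)^n\le\theta F(\lambda^n)^n/2. \tag{10}$$

Perform these rounds with parameters $\ell,2\ell,4\ell,\dots$. Each fails with probability at most $1/2$, so theorem 1 applies. Given $n\ge\ell$, there is a round with parameter $n'\in[n,2n)$. It ends before $12n'\le24n$ proposals have been used. Since $F(\lambda^n)^n$ is nonincreasing in $n$, (10) gives the first inequality in (9).

For the second inequality we may assume that $F(\lambda^n)>0$. Let $L_0$ be the law of $v_1$ given $v_1\le\theta\lambda^n$, and let $t\le\theta\lambda^n$ be its mean. Define

$$L_1=\lambda'L_0+(1-\lambda')\delta_1,\qquad \lambda'=\lambda/(1-t)\in[\lambda,1).$$

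This law has mean $\theta$, so the competing rule is exact under it.

Let $u$ be the probability that $\nu'\le n$ when the weights are IID from $L_0$. Under $L_1$, the event that the first $n$ weights are all at most $\theta\lambda^n$ and that $\nu'\le n$ has probability $\lambda'^{\,n}u$. On this event the selected weight is at most $\theta\lambda^n$. Hence (3) yields

$$\lambda'^{\,n}u\le\lambda't/\theta\le\lambda'\lambda^n,$$

and so $u\le\lambda$.

In the original problem, the first $n$ weights are all at most $\theta\lambda^n$ with probability $F(\lambda^n)^n$. Given this, they are IID from $L_0$. Therefore

$$P(\nu'>n)\ge F(\lambda^n)^n(1-u)\ge\theta F(\lambda^n)^n.\qquad\bullet$$

**Corollary 1** *For every problem with $E_pv=\theta$, the rule of theorem 3 has the following properties.*

- *(i) Its rate is 0.*
- *(ii) If $w_*=\operatorname{ess\,inf}w>0$, then $\nu\le24n$ almost surely for any $n\ge\ell$ with $\lambda^n<w_*$.*
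- *(iii) If $F(t)=t^{\alpha+o(1)}$ as $t\to0$, with $0<\alpha<\infty$, then $-\log P(\nu>n)$ has order $n^2$. No rule in $\mathcal R_\theta$ achieves a larger order.*

Proof: Since $w>0$, we have $F(\lambda^n)\to0$. All three statements now follow from (9) and the monotonicity of $P(\nu>n)$. •

Part (iii) covers, for instance, a standard normal target with a centred normal proposal of variance $\tau^2>1$, where $\alpha=1/(\tau^2-1)$. In part (ii) the rule is not told $w_*$. If a lower bound is supplied, a multi-step version of the acceptance-complement method gives the smallest possible deterministic time.

**Proposition 1** *Let $0<a<1<b$ and $\gamma=(b-1)/(b-a)$, and suppose $w$ is known exactly. There is a rule with $\nu\le n$ that is exact whenever $a\le w\le b$ if and only if $\gamma^{n-1}\le a$. It can be chosen on-line.*

Proof: If $\gamma^{n-1}\le a$, draw $K\in\{1,\dots,n\}$ with $E\gamma^{K-1}=a$. Test the first $K-1$ proposals with acceptance probability $(w-a)/(b-a)$, whose mean is $1-\gamma$. If all are rejected, accept $Y^K$. Put $\nu=n$. The accepted point has $p$-density

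$$\frac{w-a}{b-a}\cdot\frac{1-a}{1-\gamma}+a=w.$$

Conversely, let $w$ take only the values $a$ and $b$, so that $p(w=a)=\gamma$. A rule with $\nu\le n$ selects weight $a$ with probability at least $\gamma^n$. Exactness requires this probability to be $a\gamma$. •

## 4 Speed of convergence when $w$ is known up to proportionality

### 4.1 The optimal rate

When $\theta$ is unknown, the relevant class is $\mathcal R$. Define

$$M(s,k)=E_p|1-sv|^k,\qquad \rho^*=\sup_{k\ge1}\min_{s\in\mathbb R}M(s,k)=\sup_{k\ge1}\min_{s\in\mathbb R}E_p|1-sw|^k, \tag{11}$$

where $k$ is real. The function $M$ is continuous, and it is convex and coercive in $s$. Note that $\rho^*$ does not depend on how sharp the bound on $w$ is.

**Theorem 4** *Fix a problem with $\pi\ne p$.*

- *(i) Every rule in $\mathcal R$ has rate at least $\rho^*$ for this problem.*
- *(ii) For every $r\in(\rho^*,1)$ there is a round, of some length $m'$, which is exact for all problems and has failure probability at most $r^{m'}$ for this problem.*
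- *(iii) There is an on-line rule in $\mathcal R$, composed of exact rounds, whose rate for this problem is $\rho^*$.*

Proof: (i) Fix $k>1$, and put $k'=k/(k-1)$. Let $s$ minimize $M(\cdot,k)$, with minimum $M_k\in(0,1]$. On $(0,1]$ define the bounded function

$$\varphi(x)=\operatorname{sign}(1-sx)|1-sx|^{k-1}/M_k.$$

The derivative of $M(\cdot,k)$ vanishes at $s$, so $E[v_1\varphi(v_1)]=0$. Consequently

$$E\varphi(v_1)=E[(1-sv_1)\varphi(v_1)]=1,\qquad \|\varphi\|_{k'}=M_k^{-1/k},$$

where the norm refers to the law $L$ of $v_1$. For complex $z$ put $\varphi_z=1-z+z\varphi$.

Suppose that a rule in $\mathcal R$ has $P(\nu=n)=O(r^n)$ for some $0<r<M_k$. With $e=\operatorname{sign}\varphi$, consider the series of polynomials

$$\Psi(z)=\sum_{n\ge1}E\Big[\mathbf 1\{\nu=n\}\,e(v_I)\prod_{j=1}^n\varphi_z(v_j)\Big].$$

By Hölder's inequality, the $n$th term is at most $P(\nu=n)^{1/k}\|\varphi_z\|_{k'}^n$ in modulus. Hence $\Psi$ is analytic on

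$$\Omega=\{z:\|\varphi_z\|_{k'}<r^{-1/k}\}.$$

This set is open and convex, and contains both 0 and 1.

For small real $z>0$, $\varphi_zL$ is a probability law on $(0,1]$ with mean $(1-z)\theta$, and $\Psi(z)$ is the expectation of $e(v_I)$ under that law. By (3),

$$(1-z)\theta\,\Psi(z)=E[v_1e(v_1)\varphi_z(v_1)].$$

The identity theorem extends this equation to $\Omega$. At $z=1$ it gives $E[v_1|\varphi(v_1)|]=0$. This contradicts $v_1>0$ and $E\varphi(v_1)=1$.

The rate is therefore at least $M_k$ for every $k>1$. Jensen's inequality gives $M_k\ge(\min_sM(s,1))^k$, and letting $k\downarrow1$ covers the remaining term of (11).

(ii) Fix positive integers $m,n$ and $\varepsilon\in(0,1)$. In the finishing stage take $n_1=n_2=n$ and $D=\{H\le\varepsilon/(2n)\}$. The round has four parts.

1. Make one ordinary rejection step. If it accepts, nothing further is accepted.
2. Apply lemma 1 below to $m$ pilot proposals. If it fails, the round fails. Otherwise it yields a point $X\sim\pi$. This point is not accepted, and only its weight is used.
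3. From $1+2n$ further pilot proposals, obtain independent copies $v'$, $H'$ and $T$ of $v_1$, $H$ and the variable in (8). Put
$$A=(1-v'/2)\,H'\,\mathbf 1\{H'\le\varepsilon/(2n)\}\,T,\qquad C=A\,g(X)/v(X).$$
4. Run the finishing stage.

Since $T\le n$ and $g/v\le1/\varepsilon$, condition (6) holds. Condition on reaching part 3. By independence $EA=\Phi$, and $E_\pi(g/v)=G/\theta$ gives $\theta EC=G\Phi$. Theorem 2 shows that the round is exact for every problem. Its length is $m'=m+4n+3$, and by (7) its failure probability is at most

$$\bar f_m+P(H>\varepsilon/(2n))+(1-G)^n, \tag{12}$$

where $\bar f_m$ is the failure probability in lemma 1.

Choose $\eta>0$ and $r'$ with $\rho^*<r'<r^{1+4\eta}$, and let $n=\lceil\eta m\rceil$. Since $v>0$, we can fix $\varepsilon$ with $(1-G)^\eta<r'$, and $k$ with $M(1,k)^\eta<r'$. Markov's inequality bounds the middle term of (12) by $(2n/\varepsilon)^kM(1,k)^n$. Using lemma 1 for the first term, all three terms are $o(r'^{\,m})$ as $m\to\infty$. As $m'\le(1+4\eta)m+7$, the sum (12) is at most $r^{m'}$ for large $m$.

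(iii) We have $\rho^*\le M(1,1)<1$. Take rounds from (ii) for values $r_j\downarrow\rho^*$, with lengths $m_j'$. Repeat the $j$th round until the total number of proposals used exceeds $jm'_{j+1}$, and then pass to the next. Because of part 1, each round succeeds with probability at least $E_pv$ in every problem. The rule therefore belongs to $\mathcal R$.

At time $n$, the completed rounds account for $n-o(n)$ proposals. By theorem 1, $P(\nu>n)\le r_j^{\,n-o(n)}$ for each fixed $j$. The rate is thus at most $\rho^*$, and equality follows from (i). •

**Lemma 1** *For a given problem, there are procedures, one for each $m\ge3$, which use the weights of $m$ proposals to select one of them or to fail, and which have the following properties. In every problem, the selected point has law $\pi$ given success. In the given problem, the failure probabilities satisfy $\limsup_m\bar f_m^{1/m}\le\rho^*$.*

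Proof: Let $c$ minimize $M(\cdot,1)$. Since $M(s,1)=1-s\theta$ for $s\le1$, we have $c\ge1$. For $x\in[0,1]^m$ put $P(s)=\prod_j(1-sx_j)$. Let $P_i$ and $P_{ij}$ denote this product with the indicated factors left out. Define

$$Q_i(x)=\int_0^cP_i(s)ds,\qquad S(x)=\sum_ix_iQ_i(x)^+.$$

For $c=1$, the numbers $x_iQ_i$ are the selection probabilities of rejection sampling in random order. For any $c$, integrating the derivative of $P$ gives

$$\sum_ix_iQ_i(x)=1-P(c). \tag{13}$$

Let $S_i(x)$ be the largest of 1 and the two values of $S$ obtained by replacing $x_i$ with 0 and with 1. The function $S$ is convex in each coordinate, so $S_i\ge S$. With $x=(v_1,\dots,v_m)$, we may therefore select $Y^i$ with probability $v_iQ_i^+/S_i$, and fail with the remaining probability. The factor $Q_i^+/S_i$ does not involve $v_i$. Hence a point of $B$ is selected with probability proportional to $E_p[v\mathbf 1_B]$, which proves the first assertion.

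For the second assertion, let $\mathcal G$ be the event that

$$\int_1^c|P_{ij}(s)|ds\le\frac1{cm}\quad\text{for all }i\ne j.$$

Consider $Q_j$ at $x$, or at a vector obtained by changing one coordinate of $x$ within $[0,1]$. It has the form $\int_0^c(1-su)P_{ij}(s)ds$ for some $i\ne j$ and $u\in[0,1]$. The integral over $[0,1]$ is at least $\int_0^1(1-s)^{m-1}ds=1/m$. On $\mathcal G$, the integral over $[1,c]$ is at most $1/m$ in modulus. So all these $Q_j$ are nonnegative on $\mathcal G$, and (13) yields

$$S=1-P(c),\qquad S_i\le1+c|P_i(c)|.$$

With $S^*=\max_iS_i$, the conditional probability of failure is at most $1-S/S^*\le S^*-S$. On $\mathcal G$ this is at most $|P(c)|+c\sum_i|P_i(c)|$. Taking expectations gives

$$\bar f_m\le(1+cm)M(c,1)^{m-1}+\Pr(\mathcal G^c). \tag{14}$$

Since $M(c,1)\le\rho^*$, only the last term remains to be bounded.

Fix $r>\rho^*$. For each $k\ge1$, the set $O_k=\{s:M(s,k)<r\}$ is a nonempty open interval. We have $c\in O_1$, and $1\in O_k$ for large $k$ because $v>0$.

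These intervals cover $[1,c]$. Indeed, suppose that $s_0\in(1,c)$ lies in none of them. Then each $O_k$ lies entirely to the left or entirely to the right of $s_0$, and both cases occur. By continuity in $k$, the two cases split $[1,\infty)$ into disjoint, nonempty, relatively open sets. This is impossible.

By compactness, $[1,c]$ is the union of finitely many intervals $\Delta_1,\dots,\Delta_q$ with $\Delta_l\subseteq O_{k_l}$. Markov's and Hölder's inequalities give

$$\Pr\Big(\int_{\Delta_l}|P_{ij}|\,ds>\frac1{qcm}\Big)\le(qcm)^{k_l}c^{k_l-1}\int_{\Delta_l}M(s,k_l)^{m-2}ds\le(qc^2m)^{k_l}r^{m-2}.$$

Summing over $l,i,j$ bounds $\Pr(\mathcal G^c)$ by a polynomial in $m$ times $r^m$. Insert this in (14), and let $r\downarrow\rho^*$. •

### 4.2 Comparison with the OSR rate

**Proposition 2**

- *(i) We have $0<1-1/E_pw^2\le\rho^*\le1-1/w^*$. The last inequality is an equality if and only if $\pi(w=w^*)\ge1/2$.*
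- *(ii) If $w$ has a median $\omega\ge w^*/2$ under $\pi$, then $\rho^*=E_p|1-w/\omega|$.*
- *(iii) We have $w^*(1-\rho^*)\ge\log\big(w^*/(3E_pw^2)\big)$.*

Proof: In this proof let $M(s,k)=E_p|1-sw|^k$. The term $k=2$ of (11) equals $1-1/E_pw^2$, which is positive since $w$ is not constant.

For $s>0$, the convex function $M(\cdot,1)$ has right derivative $2\pi(w\ge1/s)-1$ and left derivative $2\pi(w>1/s)-1$. Its minimizers are therefore the reciprocals of the medians of $w$ under $\pi$. If $0\le s\le2/w^*$, then $|1-sw|\le1$, so $M(s,k)$ is nonincreasing in $k$ and

$$\min_{s'}M(s',1)\le\rho^*\le M(s,1).$$

This gives (ii). Taking $s=1/w^*$ gives $\rho^*\le1-1/w^*$, with equality if $w^*$ is a median. If $\pi(w=w^*)<1/2$, the right derivative at $1/w^*$ is negative, and a slightly larger $s$ gives strict inequality. This proves (i).

For (iii), put $\delta=E_pw^2/w^*$ and $K=\log(1/(3\delta))$. By (i) we may assume $K\ge1$. For $k\ge1$, $x\ge1$ and $0\le y\le x$,

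$$|1-y|^k\le1-ky+k^2y^2/2+x^{(k-2)^+}y^2.$$

For $y\le1$ this follows from $(1-y)^k\le e^{-ky}$. For $y>1$, the last term is at least $y^k$ and the other terms have a positive sum.

Let $1\le k\le K$, and apply the inequality with $x=1+K/k$ and $y=xw/w^*$. Then

$$w^*\big(1-M(x/w^*,k)\big)\ge kx-\delta\big(k^2x^2/2+x^{\max(k,2)}\big).$$

Here $kx\ge K+1$. Moreover, $k^2x^2/2\le2K^2\le\frac32e^K$ and $x^{\max(k,2)}\le\max(e^K,(1+K)^2)\le\frac32e^K$. The right side is thus at least $K+1-3\delta e^K=K$. For $k>K$, use $M(2/w^*,k)\le M(2/w^*,K)$ and the case $k=K$. •

If $p$ and $\pi$ are $d$-fold products of fixed, distinct densities, then $w^*/E_pw^2$ grows exponentially in $d$. By (iii), the ratio of $1-\rho^*$ to the OSR value $1/w^*$ then grows at least linearly with the dimension.

**Example 3.** Let $p$ be uniform on $(0,1)$, and let $\pi(y)=2y$ and $v(y)=y$. The OSR rate is $1/2$. The median of $w$ under $\pi$ is $\sqrt2$, so proposition 2 gives the optimal rate $\rho^*=\sqrt2-1$ in $\mathcal R$. If it is known that $\theta=1/2$, theorem 3 gives $P(\nu>24n)\le2^{-n^2-n-1}$ for $n\ge3$.

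The rule in theorem 4 is exact for all problems, but its speed depends on tuning. This cannot be avoided. Let $v$ equal 1 with probability $t$, and $1/2$ otherwise. Proposition 2 gives $\rho^*=\min(t,(1-t)/2)$. The geometric mean of the laws for $t=1/5$ and $t=1/2$ is $\sqrt{9/10}$ times the law for $t=1/3$. By the Cauchy–Schwarz inequality, a rule with the optimal rates $1/5$ and $1/4$ in the first two cases would have rate at most $\sqrt{1/18}<1/3$ in the third. This contradicts theorem 4 (i).

## 5 Concluding remarks

The barrier in (2) comes from identifying the time of acceptance with the time at which exactness is declared. If $I=\nu$ and $Y^\nu$ is independent of $\nu$, then $P(\nu=n)\pi\le P(\nu\ge n)p$. This forces $P(\nu>n)\ge(1-1/w^*)^n$. Our rounds allow the law of the accepted point to depend on its position within the round, and restore independence when the round ends.

The mean waiting time cannot be improved in the same way. For any exact rule, Wald's identity gives $\pi(B)\le p(B)E\nu$, and hence $E\nu\ge w^*$. Our rules can have a considerably larger mean than rejection sampling. Starting with sufficiently many ordinary rejection steps brings the mean arbitrarily close to $1/\theta$, and only shifts the tail bounds by a fixed number of proposals.

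We have counted proposals only, ignoring the arithmetic in lemma 1, and we have not optimized the constant 24. The asymptotic variance in theorem 1 is inherited from the chosen repetition law, so the advance over earlier work lies in the speed of convergence. The lower bounds apply to rules that see only the weights, and the constructions require weights that are positive and bounded.
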